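# On the Asymptotic Optimality of Linear Policies for Sinkhorn Distributionally Robust Linear Quadratic Control with Non-Gaussian Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear policies are globally optimal in distributionally robust linear quadratic control when the noise distributions range over Sinkhorn balls with Gaussian centers. We prove that they are nearly optimal for non-Gaussian centers too, including empirical ones, if the outputs almost reveal or almost hide each non-Gaussian noise term. The noise terms are independent and have zero mean. Each has its own ball, with a Gaussian reference measure, a non-minimal radius, and a center of finite nonsingular covariance. For positive regularization and compactly supported or Gaussian centers, the relative loss against all causal policies is $O((\bar\delta\log(e/\bar\delta))^{1/3})$, where $\bar\delta$ is an explicit average influence of a noise term. The constant depends only on the balls, and the exponent $1/3$ is optimal. For other centers and for Wasserstein balls, the loss vanishes with the largest influence. In particular, for a detectable plant that is stabilizable from its noise input and has a Gaussian-centered initial state, linear policies become optimal as the sampling period tends to zero, uniformly in the horizon.

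## I. Introduction

The optimality of the Linear Quadratic Gaussian (LQG) regulator rests on the Gaussian assumption. Under other noise distributions the best output-feedback policy is generally nonlinear. Sampling faster does not remove this difficulty. A filter that first passes the measurements through the score function of the noise beats the Kalman filter by a constant factor, even in the diffusion limit [1], [2].

Distributionally robust (DR) control minimizes the worst expected cost over an ambiguity set of noise distributions. Linear policies remain globally optimal for Gaussian-centered Wasserstein balls [3], Kullback–Leibler (KL) balls [4], and a wider family of divergences [5]. Cescon, Martin, and Ferrari-Trecate proved the same for Sinkhorn balls [6]. In the Wasserstein case, elliptical centers can be treated when the noise terms need not be independent [5], [7]. These proofs all exhibit a worst-case distribution whose best response is linear. Empirical centers, which are a main motivation for the Sinkhorn discrepancy [8], generally provide no such distribution. Data-driven designs therefore impose affine policies by analogy with the Gaussian case [9].

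We study the model of [6] without the assumption of Gaussian centers. The noise terms are independent and have zero mean, and nature picks the distribution of each from a ball whose radius exceeds the smallest feasible one. To each term we attach an *influence* in $[0,1]$. It is zero for a Gaussian center, and it is small when the outputs almost reveal or almost hide the term. Let $\bar\delta$ be the cost-weighted average influence, and let $p^\star$ and $\overline p^\star$ be the optimal worst-case costs over causal and over linear policies. Our main contribution is the bound

$$\Big(1-c\big(\bar\delta\log(e/\bar\delta)\big)^{1/3}\Big)\,\overline p^\star\le p^\star\le\overline p^\star .$$

It holds for positive regularization and compactly supported or Gaussian centers. The constant $c$ depends on the balls only, and not on the plant, the cost, or the horizon. The case $\bar\delta=0$ recovers the optimality result of [6]. A version without a rate covers all centers of finite nonsingular covariance, as well as Wasserstein balls. For a plant sampled with period $h$, under stabilizability and detectability conditions and with a Gaussian-centered initial state, we have $\bar\delta=O(h)$. Any fixed amount of ambiguity thus removes the advantage that nonlinear processing has in [1], [2].

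The sandwich argument of [3], [6] cannot give this result. We exhibit a family with $\bar\delta\to0$ in which every single admissible distribution has a nonlinear response that beats $\overline p^\star$ by a constant. The same family shows that the exponent $1/3$ is optimal.

We let nature randomize instead. It simulates a private Kalman filter, and it uses the errors of that filter to reweight and shift the noise distributions while keeping their means at zero. The reweighting comes from the efficiency theory of the sample mean [10], [11]. Our integration by parts over it follows the van Trees inequality [12], and we treat hidden terms with a Stein kernel [13]. The new step is a single randomization that stays inside the balls and defeats nonlinear corrections at all times at once.

*Notation:* $\mathcal P_0(\mathbb R^d)$ is the set of zero-mean distributions on $\mathbb R^d$, and $[T]=\{0,\dots,T-1\}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $|A|$ for the determinant. The relation $a\lesssim b$ means $a\le cb$ for a constant $c$ that depends only on the balls under consideration.

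## II. Preliminaries

We first define the ambiguity sets and describe their second moments.

**Definition 1 (Sinkhorn ball, [6], [8]).** Let $\hat{\mathbb P}\in\mathcal P_0(\mathbb R^d)$ have finite covariance $\hat\Sigma\succ0$. Let $\nu=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and let $\epsilon\ge0$. Set

$$W_\epsilon(\hat{\mathbb P},\mathbb Q)=\inf_\gamma\mathcal C(\gamma),\qquad \mathcal C(\gamma)=\mathbb E_\gamma\|x-y\|^2+\epsilon\,\mathrm{KL}(\gamma\|\hat{\mathbb P}\times\nu),\tag{1}$$

where $\gamma$ ranges over the couplings of $\hat{\mathbb P}$ and $\mathbb Q$. The KL term is absent when $\epsilon=0$, which is the Wasserstein case. A *ball* is a set $\{\mathbb Q\in\mathcal P_0(\mathbb R^d):W_\epsilon(\hat{\mathbb P},\mathbb Q)\le\rho\}$ with $\rho>\inf_{\mathbb Q\in\mathcal P_0}W_\epsilon(\hat{\mathbb P},\mathbb Q)$. It is *regular* if $\epsilon>0$ and $\hat{\mathbb P}$ is Gaussian or compactly supported.

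Write $\hat{\mathbb P}$ as the law of $\hat\Sigma^{1/2}X$, where $X\sim\mu$ has identity covariance. Consider a pair $(M,\Xi)$ with $S=\Xi-MM^\top\succeq0$, and let $G\sim\mathcal N(0,S)$ be independent of $X$. The law $\gamma_{M,\Xi}$ of $(\hat\Sigma^{1/2}X,\,MX+G)$ has cost

$$g(M,\Xi)=\operatorname{Tr}(\hat\Sigma+\Xi-2\hat\Sigma^{1/2}M^\top)+\frac\epsilon2\Big(\operatorname{Tr}(\Sigma^{-1}\Xi)-d+\log\frac{|\Sigma|}{|S|}\Big).\tag{2}$$

Let $\mathcal F=\{(M,\Xi):S\succeq0,\ g(M,\Xi)\le\rho\}$. The next lemma adapts [6, Proposition 3] to general centers.

**Lemma 1.** The set $\mathcal F$ is convex and compact, and its projection on $\Xi$ is the set of covariances of the distributions in the ball. It contains a pair $(M^0,\Xi^0)$ with $S^0\succ0$ and $\varsigma:=\rho-g(M^0,\Xi^0)>0$. If $\epsilon>0$, there is $s>0$ with $S\succeq sI$ on $\mathcal F$.

*Proof.* Since $S$ is matrix concave in $(M,\Xi)$, the function $g$ is convex. It is also lower semicontinuous. Its first term is at least $(\sqrt{\operatorname{Tr}\Xi}-\sqrt{\operatorname{Tr}\hat\Sigma})^2$ and its second term is nonnegative, so $\mathcal F$ is compact. If $\epsilon>0$, then $g=\infty$ for singular $S$, which gives $s$.

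Let $\gamma$ be a coupling of finite cost between $\hat\Sigma^{1/2}X$ and a zero-mean vector $Y$. Put $M=\mathbb E[YX^\top]$ and $\Xi=\mathbb E[YY^\top]$, so that $S$ is the covariance of $Y-MX$. If $\epsilon=0$, then $\mathcal C(\gamma)=g(M,\Xi)$. If $\epsilon>0$, then $S\succ0$, since otherwise $\gamma$ would be singular with respect to $\hat{\mathbb P}\times\nu$. The log-density of $\gamma_{M,\Xi}$ with respect to $\hat{\mathbb P}\times\nu$ is quadratic, and $\gamma$ and $\gamma_{M,\Xi}$ share their first two moments. Hence

$$\mathcal C(\gamma)=g(M,\Xi)+\epsilon\,\mathrm{KL}(\gamma\|\gamma_{M,\Xi})\ge g(M,\Xi).$$

Taking minimizing couplings and a limit point of the matrices $M$ shows that every covariance in the ball comes from $\mathcal F$. The converse follows from $\gamma_{M,\Xi}$. Finally, a coupling of cost below $\rho$ gives $(M^0,\Xi^0)$, after adding a small multiple of $I$ to $\Xi$ if $\epsilon=0$. ∎

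## III. Problem Formulation

Consider the system

$$x_{t+1}=A_tx_t+B_tu_t+E_tw_t,\qquad y_t=C_tx_t+D_tv_t,\qquad t\in[T].\tag{3}$$

Each of $x_0,w_t,v_t$ consists of one or several *noise terms*, for instance one per sensor. We stack all terms as $\xi=(\xi_1,\dots,\xi_n)$ and write $\xi_i=P_i\xi$. The terms are independent, and the law of $\xi_i$ lies in a ball $\mathcal S_i$. The ambiguity set $\mathcal S$ consists of all the resulting product distributions. The balls are taken from a fixed finite list, on which our constants may depend.

A policy $\pi$ is a collection of Borel maps $u_t=\pi_t(y_{0:t})$. Its cost is

$$J=\sum_{t\in[T]}(x_t^\top Q_tx_t+u_t^\top R_tu_t)+x_T^\top Q_Tx_T,$$

with $Q_t\succeq0$ and $R_t\succ0$. The DR control problem and its dual are

$$p^\star=\inf_\pi\sup_{\mathbb P\in\mathcal S}\mathbb E_{\mathbb P}J,\qquad d^\star=\sup_{\mathbb P\in\mathcal S}\inf_\pi\mathbb E_{\mathbb P}J.\tag{4}$$

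We denote by $\overline p^\star$ the value of the first problem over linear policies, so that $d^\star\le p^\star\le\overline p^\star$. The model of [6] corresponds to $E_t=I$, $D_t=I$, and Gaussian centers.

## IV. Analysis of the Sinkhorn DR Control Problem

We first reduce (4) to causal estimation and define the influence of a noise term. We then construct a mixture of distributions in $\mathcal S$. Last, we show that nonlinear policies gain little against this mixture.

### A. Reduction to causal estimation

Let $\eta_t$ be the purified output, that is, the output of (3) for the same noise and zero input. Write $\eta_{0:k}=\mathbf O_k\xi$. Causal policies in $y$ and in $\eta$ generate the same inputs [14, Proposition II.1], and the same holds for linear policies [6].

The cost is a nonnegative quadratic form in $(\mathbf u,\xi)$ that is positive definite in $\mathbf u=(u_0,\dots,u_{T-1})$. Completing the square gives

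$$J=\|\mathbf L\mathbf u+\mathbf F\xi\|^2+\|\mathbf F_0\xi\|^2,\tag{5}$$

where $\mathbf L$ can be taken lower triangular and invertible. Thus $\mathbf L\mathbf u$ is causal exactly when $\mathbf u$ is.

Under a linear policy, $J=\|\mathbf T\xi\|^2$, where $\mathbf T$ stacks the two maps in (5) and ranges over an affine space. The expected cost $\operatorname{Tr}(\mathbf T\Xi\mathbf T^\top)$ is convex in $\mathbf T$ and linear in the block-diagonal covariance $\Xi$. By Lemma 1, $\Xi$ ranges over a convex compact set that contains a positive definite matrix, so the worst-case cost is coercive in $\mathbf T$. Sion's minimax theorem [15] therefore gives a saddle point $(\mathbf T^\star,\Xi^\star)$ with value $\overline p^\star$. We fix one.

The corresponding input $\mathbf u^\star$ is an LQG policy for the covariances $\Xi_i^\star$. By (2), it depends on the centers only through their covariances. It is thus the policy that one would compute, as in [6], for moment-matched Gaussian centers.

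Let $e_k$ be the $k$-th block of $\mathbf L\mathbf u^\star+\mathbf F\xi$. By optimality, $e_k$ is uncorrelated with $\eta_{0:k}$ under the covariance $\Xi^\star$. Each entry of $e_k$ therefore has the form

$$\alpha^\top\xi\quad\text{with}\quad\Xi^\star\alpha\in\ker\mathbf O_k.\tag{6}$$

Define the weights $q_i=\|\mathbf T^\star P_i^\top\|_F^2$. Since the covariances $\Xi_i^0\succ0$ are feasible,

$$\textstyle\sum_iq_i\lesssim\overline p^\star.\tag{7}$$

**Proposition 1.** For every mixture $\mathbb M$ of distributions in $\mathcal S$,

$$p^\star\ge\mathbb E_{\mathbb M}\|\mathbf T^\star\xi\|^2-\sum_{k\in[T]}\mathbb E_{\mathbb M}\big\|\mathbb E_{\mathbb M}[e_k\mid\eta_{0:k}]\big\|^2.\tag{8}$$

*Proof.* The worst-case cost of a policy is at least its expected cost under $\mathbb M$. In (5), any policy replaces $e_k$ by $e_k$ plus a function of $\eta_{0:k}$. The best such function is $-\mathbb E_{\mathbb M}[e_k\mid\eta_{0:k}]$. ∎

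The mixture is only a device for bounding $p^\star$. It does not enlarge nature's set in (4).

### B. Influence of a noise term

Let $\Pi_k$ be the orthogonal projector onto $\ker\mathbf O_k$, and let $\Psi=I-\Pi_{T-1}$. Let $k(i)$ be the first time $k$ with $\mathbf O_kP_i^\top\ne0$.

**Definition 2 (Influence).** Put $\delta_i^{\rm r}=\|P_i\Pi_{k(i)}\|^2$, with $\delta_i^{\rm r}=1$ if $k(i)$ does not exist, and put $\delta_i^{\rm h}=\|P_i\Psi\|^2$. The influence of $\xi_i$ is $\delta_i=0$ if its center is Gaussian, and $\delta_i=\min\{\delta_i^{\rm r},\delta_i^{\rm h}\}$ otherwise. The average influence is

$$\bar\delta=\frac{\sum_iq_i\delta_i}{\sum_iq_i},\tag{9}$$

with $\bar\delta=0$ if all weights vanish.

The numbers $\delta_i^{\rm r}$ and $\delta_i^{\rm h}$ can be read from a Kalman smoother for standard Gaussian noise. The first is the norm of the error covariance of $\xi_i$ when it first reaches the output, so it is small when $\xi_i$ is almost revealed. The second is the norm of the covariance of the final estimate of $\xi_i$, so it is small when $\xi_i$ is almost hidden.

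### C. Construction of a mixed strategy for nature

In this subsection and the next, all balls are regular. We first show that nature can reweight a center by giving up a small part of its budget.

**Lemma 2.** Consider a regular ball with compactly supported center. Let $(M^\star,\Xi^\star)\in\mathcal F$, $b\in[0,1]$, and

$$(M,\Xi)=(1-b)(M^\star,\Xi^\star)+b(M^0,\Xi^0).$$

There is $c_0>0$, depending only on the ball, such that the following holds for $\|z\|\le c_0b$. We have $1+z^\top x\ge1/2$ on the support of $\mu$. If $X\sim(1+z^\top x)\mu(\mathrm dx)$ and $G\sim\mathcal N(0,\Xi-MM^\top)$ are independent, then the law of $M(X-z)+G$ lies in the ball. Its covariance differs from $\Xi^\star$ by $\lesssim b$ in norm.

*Proof.* The first claim holds for small $c_0$. Since $\mu$ has zero mean and identity covariance, the reweighted measure is a probability with mean $z$. Hence $Y=M(X-z)+G$ has zero mean.

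Couple $X$ with $X'\sim\mu$, independently of $G$, so that $X\ne X'$ has probability $\lesssim\|z\|$. By convexity of KL, the coupling $(\hat\Sigma^{1/2}X',Y)$ costs at most

$$\mathbb E\|\hat\Sigma^{1/2}X'-M(X-z)\|^2+\operatorname{Tr}S+\epsilon\,\mathbb E\,\mathrm{KL}\big(\mathcal N(M(X-z),S)\|\nu\big).$$

This is the expectation of a quadratic polynomial in the bounded variables $X'$ and $X-z$, with uniformly bounded coefficients. Replacing $X-z$ by $X'$ changes it by $\lesssim\|z\|$ and yields $g(M,\Xi)\le\rho-b\varsigma$. The law of $Y$ is therefore feasible if $c_0$ is small enough. The same replacement shows that its covariance differs from $\Xi$ by $\lesssim\|z\|$. ∎

We partition the noise terms into three sets:

- $\mathcal G$ contains the terms with Gaussian center.
- $\mathcal H$ contains the other terms with $\delta_i=\delta_i^{\rm h}\le1/2$.
- $\mathcal R$ contains the rest. For these, $k(i)$ exists and $\delta_i^{\rm r}\le2\delta_i$.

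Let $\theta(x)=\sqrt{x\log(e/x)}$ on $[0,1]$ and $\theta(x)=1$ for $x>1$. This function is concave and nondecreasing, and $\theta(x)\ge\min\{x,1\}$. Fix a parameter $K\ge1$, and choose $M_i^\star$ with $(M_i^\star,\Xi_i^\star)\in\mathcal F_i$.

Let $\zeta$ be a standard Gaussian vector of the same dimension as $\xi$. Given $\zeta$, we draw the noise terms independently, as follows.

- For $i\in\mathcal G$, let $\xi_i=G_i\sim\mathcal N(0,\Xi_i^\star)$.
- For $i\in\mathcal H$, let $(M_i,\Xi_i)=(M_i^\star,\Xi_i^\star)$ and $\xi_i=M_iX_i+G_i$, as in Section II.
- For $i\in\mathcal R$, let $(M_i,\Xi_i)$ and $\xi_i=M_i(X_i-z_i)+G_i$ be as in Lemma 2, with $b_i=\min\{1,c_2\theta(K\delta_i)\}$. Here $z_i$ is the Euclidean projection onto $\{\|z\|\le c_0b_i\}$ of

$$\tau_i=-\sqrt K\,M_i^\top\Xi_i^{-1}P_i\Pi_{k(i)}\zeta.\tag{10}$$

The vector $P_i\Pi_{k(i)}\zeta$ is the error of a Kalman filter run on the private noise $\zeta$. The constant $c_2$ is fixed below.

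For every value of $\zeta$, the conditional law of $\xi$ belongs to $\mathcal S$. Let $\mathbb M$ be the resulting mixture, and let $\mathbb E$ denote expectation over all the variables just introduced. In all three cases we write $S_i\succeq sI$ for the covariance of $G_i$. Each $G_i$ is independent of $\zeta$, of all $X_l$, and of the other $G_l$.

For $i\in\mathcal R$, let $\Omega_i=\{\|\tau_i\|\ge c_0b_i\}$ if $\delta_i>0$. If $\delta_i=0$, then $\tau_i=z_i=0$ identically, and we let $\Omega_i=\emptyset$. The covariance of $\tau_i$ has norm $\lesssim K\delta_i$. For $\delta_i>0$, the Gaussian tail bound thus gives

$$\Pr(\Omega_i)\lesssim\exp\big(-c_1b_i^2/(K\delta_i)\big),$$

where $c_1>0$ depends only on the balls. Take $c_2=\max\{1,c_1^{-1/2}\}$. If $b_i<1$, the exponential is at most $K\delta_i\le b_i$. In all cases, therefore,

$$\Pr(\Omega_i)\lesssim b_i.\tag{11}$$

### D. Construction of a lower bound for $p^\star$

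The next proposition is the core of the argument. It shows that, under $\mathbb M$, the errors (6) are almost orthogonal to every function of the observations.

**Proposition 2.** If $a=\Xi^\star\alpha\in\ker\mathbf O_k$, then

$$\mathbb E\big(\mathbb E[\alpha^\top\xi\mid\eta_{0:k}]\big)^2\lesssim\sum_i\|\alpha_i\|^2\big(K^{-1}+\theta(K\delta_i)\big).$$

*Proof.* Smooth compactly supported functions are dense in $L^2$ of the law of $\eta_{0:k}$. It thus suffices to bound $(\mathbb E[\alpha^\top\xi\,\Phi])^2$ for $\Phi=\varphi(\mathbf O_k\xi)$, where $\varphi$ is such a function and $\mathbb E\Phi^2\le1$. Let $\nabla_i$ denote the gradient in $\xi_i$. Since $a^\top\nabla\Phi=0$,

$$\mathbb E[\alpha^\top\xi\,\Phi]=\sum_i\mathcal D_i,\qquad\mathcal D_i=\mathbb E[\alpha_i^\top\xi_i\,\Phi-a_i^\top\nabla_i\Phi].$$

For a square-integrable vector $V$ that is a function of the variables other than $G_i$, Gaussian integration by parts gives

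$$\mathbb E[V^\top\nabla_i\Phi]=\mathbb E[\Phi\,V^\top S_i^{-1}G_i].\tag{12}$$

In particular, $\mathcal D_i=0$ for $i\in\mathcal G$.

*Hidden terms.* Fix $i\in\mathcal H$ and drop the index for a moment. Let $\Lambda_m(G)=\exp(m^\top S^{-1}G-m^\top S^{-1}m/2)$, and define

$$\Gamma=S+\int\!\!\int_0^1Mx\,\big(M(x-X)\big)^\top\Lambda_{tM(x-X)}(G)\,\mathrm dt\,\mu(\mathrm dx).$$

Multiplication by $\Lambda_m(G)$ shifts $G$ by $m$. For a smooth bounded $f$ with bounded gradient, it follows that

$$\mathbb E[(\Gamma-S)\nabla f(\xi)]=\int Mx\,\mathbb E[f(Mx+G)-f(MX+G)]\,\mu(\mathrm dx)=\mathbb E[MXf(\xi)].$$

Adding $\mathbb E[S\nabla f(\xi)]=\mathbb E[Gf(\xi)]$ gives $\mathbb E[\Gamma\nabla f(\xi)]=\mathbb E[\xi f(\xi)]$. Moreover, $\mathbb E\Gamma=S+MM^\top$. We also have $\mathbb E\|\Gamma\|^2\lesssim1$, because $X$ is bounded and $\mathbb E\Lambda_m^2=\exp(m^\top S^{-1}m)$.

Restore the index and put $\chi_i=(\Gamma_i-\Xi_i^\star)^\top\alpha_i$. This is a zero-mean function of $(X_i,G_i)$ with $\mathbb E\|\chi_i\|^2\lesssim\|\alpha_i\|^2$. Applying the identity above conditionally on the other noise terms gives $\mathcal D_i=\mathbb E[\chi_i^\top\nabla_i\Phi]$.

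Let $\Psi_{il}=P_i\Psi P_l^\top$. The matrix $\Psi_{ii}=\sum_l\Psi_{il}\Psi_{il}^\top$ has norm $\delta_i\le1/2$. Since $\nabla\Phi$ lies in the row space of $\mathbf O_{T-1}$, we have $\nabla\Phi=\Psi\nabla\Phi$. Therefore

$$\nabla_i\Phi=(I-\Psi_{ii})^{-1}\sum_{l\ne i}\Psi_{il}\nabla_l\Phi.$$

By (12),

$$\mathcal D_i=\mathbb E\Big[\Phi\sum_{l\ne i}Z_{il}\Big],\qquad Z_{il}=\chi_i^\top(I-\Psi_{ii})^{-1}\Psi_{il}S_l^{-1}G_l.$$

The pairs $(X_l,G_l)$ for $l\in\mathcal H$ and the vectors $G_l$ for $l\notin\mathcal H$ are mutually independent. Both random factors of $Z_{il}$ have zero mean. Hence $\mathbb E[Z_{il}Z_{i'l'}]=0$ unless $\{i,l\}=\{i',l'\}$. The Cauchy–Schwarz inequality then gives

$$\Big(\sum_{i\in\mathcal H}\mathcal D_i\Big)^2\le2\sum_{i\in\mathcal H}\sum_{l\ne i}\mathbb EZ_{il}^2\le\frac8s\sum_{i\in\mathcal H}\delta_i\,\mathbb E\|\chi_i\|^2\lesssim\sum_{i\in\mathcal H}\delta_i\|\alpha_i\|^2.\tag{13}$$

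*Revealed terms.* Let $\mathcal R_k=\{i\in\mathcal R:k(i)\le k\}$. For the other $i\in\mathcal R$, the function $\Phi$ does not depend on $\xi_i$, and conditioning on $\zeta$ gives $\mathcal D_i=0$. For $i\in\mathcal R_k$, define

$$\alpha_i'=\Xi_i^{-1}a_i,\qquad m_i=M_i^\top\alpha_i',\qquad\tilde X_i=\frac{X_i}{1+z_i^\top X_i}.$$

Since $a\in\ker\mathbf O_k\subseteq\ker\mathbf O_{k(i)}$, we have $\Pi_{k(i)}a=a$. This is why one mixture serves all times $k$. By (10), the derivative of $\tau_i$ as $\zeta$ moves along $a/\sqrt K$ is $-m_i$. The Euclidean projection is 1-Lipschitz, so almost everywhere the derivative of $z_i$ has the form $-(m_i+r_i)$. Here $r_i$ is a function of $\zeta$ with $\|r_i\|\le2\|m_i\|\mathbf 1_{\Omega_i}$.

The conditional density of $(X_i)_{i\in\mathcal R_k}$ with respect to $\bigotimes_i\mu_i$ is $\prod_i(1+z_i^\top X_i)$. For fixed $X$ and $G$, its product with $\Phi$ is bounded and Lipschitz in $\zeta$. Gaussian integration by parts in $\zeta$ along $a/\sqrt K$ thus yields

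$$K^{-1/2}\,\mathbb E[a^\top\zeta\,\Phi]=\sum_{i\in\mathcal R_k}\mathbb E\big[(m_i+r_i)^\top(M_i^\top\nabla_i\Phi-\tilde X_i\Phi)\big].\tag{14}$$

We also have

$$a_i=S_i\alpha_i'+M_im_i,\qquad\alpha_i'^\top\xi_i=m_i^\top(X_i-z_i)+\alpha_i'^\top G_i.$$

Combining these identities with (14), and using (12) with $V=S_i\alpha_i'$ and $V=M_ir_i$, we obtain

$$\sum_{i\in\mathcal R_k}\mathcal D_i=\mathbb E\Big[\Phi\Big(\sum_{i\in\mathcal R_k}Y_i-K^{-1/2}a^\top\zeta\Big)\Big],$$

where

$$Y_i=(\alpha_i-\alpha_i')^\top\xi_i+m_i^\top(X_i-z_i-\tilde X_i)+r_i^\top(M_i^\top S_i^{-1}G_i-\tilde X_i).$$

Given $\zeta$, the $Y_i$ are independent. They have zero conditional mean, because $\mathbb E[X_i\mid\zeta]=z_i$ and $\mathbb E[\tilde X_i\mid\zeta]=0$. Furthermore,

$$\|\alpha_i-\alpha_i'\|\lesssim b_i\|\alpha_i\|,\qquad\|m_i\|\lesssim\|\alpha_i\|,\qquad\|X_i-z_i-\tilde X_i\|\lesssim b_i.$$

By (11), $\mathbb EY_i^2\lesssim(b_i^2+\Pr(\Omega_i))\|\alpha_i\|^2\lesssim b_i\|\alpha_i\|^2$. Consequently,

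$$\Big(\sum_{i\in\mathcal R}\mathcal D_i\Big)^2\lesssim\frac{\|\alpha\|^2}K+\sum_{i\in\mathcal R}b_i\|\alpha_i\|^2.\tag{15}$$

The claim follows from (13) and (15), since $\delta_i\le\theta(K\delta_i)$ and $b_i\lesssim\theta(K\delta_i)$. ∎

### E. Asymptotic optimality of linear policies

We can now state the main result.

**Theorem 1.** Fix a finite list of balls as in Definition 1. The following hold for every system (3), cost, and horizon whose balls come from this list.

1. If the balls are regular, there is a constant $c$, depending only on the list, such that
$$0\le\overline p^\star-p^\star\le c\,\big(\bar\delta\log(e/\bar\delta)\big)^{1/3}\,\overline p^\star.\tag{16}$$
2. For arbitrary balls, there is a nondecreasing function $\omega$, depending only on the list, such that $\omega(\delta)\to0$ as $\delta\to0$ and
$$0\le\overline p^\star-p^\star\le\omega(\max\nolimits_i\delta_i)\,\overline p^\star.$$

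*Proof.* For the first point, the noise terms are uncorrelated under $\mathbb M$. Their covariances equal $\Xi_i^\star$, up to an error $\lesssim b_i$ for $i\in\mathcal R$. Hence

$$\overline p^\star-\mathbb E\|\mathbf T^\star\xi\|^2\lesssim\sum_{i\in\mathcal R}q_ib_i.$$

The vectors $\alpha$ in (6) are rows of $\mathbf T^\star$, so the sum of $\|\alpha_i\|^2$ over all of them is at most $q_i$. Propositions 1 and 2, Jensen's inequality, and (7) give

$$\overline p^\star-p^\star\lesssim\sum_iq_i\big(K^{-1}+\theta(K\delta_i)\big)\lesssim\big(K^{-1}+\theta(K\bar\delta)\big)\,\overline p^\star.$$

If $\bar\delta=0$, let $K\to\infty$. Otherwise take $K=(\bar\delta\log(e/\bar\delta))^{-1/3}\ge1$. Then $K\bar\delta\le1$ and $\theta(K\bar\delta)\le(K\bar\delta\log(e/\bar\delta))^{1/2}=K^{-1}$, which proves (16).

For the second point, fix $\beta\in(0,1)$. We construct a regular ball inside each ball of the list. On the compact set

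$$\mathcal F_\beta=(1-\beta)\mathcal F+\beta(M^0,\Xi^0)$$

we have $S\succeq\beta S^0$ and $g\le\rho-\beta\varsigma$. Put $\rho'=\rho-\beta\varsigma/2$. If $\epsilon>0$, let $\epsilon'=\epsilon$. If $\epsilon=0$, choose $\epsilon'>0$ so small that (2), evaluated with $\epsilon'$, stays below $\rho'$ on $\mathcal F_\beta$.

If the center is Gaussian, let $X'=X$. Otherwise truncate, center, and whiten $X$. This gives a bounded function $X'$ of $X$, with zero mean and identity covariance, for which $\iota^2=\mathbb E\|\hat\Sigma^{1/2}(X-X')\|^2$ is as small as we wish. Consider the regular ball with parameters $\epsilon',\rho'$ centered at the law of $\hat\Sigma^{1/2}X'$.

Any coupling of $X'$ with a vector $Y$ extends to $X$ by drawing $Y$ conditionally on $X'$. This leaves the KL divergence unchanged. If the transport cost was at most $\rho$, it grows by at most $2\iota\sqrt\rho+\iota^2$. For small $\iota$, the new ball is therefore contained in the old one.

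By Lemma 1, for every covariance $\Xi$ of the old ball, the new ball admits the covariance $(1-\beta)\Xi+\beta\Xi^0\succeq(1-\beta)\Xi$. The linear value of the new problem thus lies between $(1-\beta)\overline p^\star$ and $\overline p^\star$. Its value over all policies is at most $p^\star$, and the influences $\delta_i$ are unchanged. Applying (16) to it, with a constant $c_\beta$, proves the claim with

$$\omega(\delta)=\inf_{0<\beta<1}\big\{\beta+c_\beta(\delta\log(e/\delta))^{1/3}\big\}.\qquad∎$$

## V. Examples

We apply Theorem 1 to sampled plants, and then show that its exponent cannot be improved.

### A. Fast sampling

Consider the standard white-noise scaling with sampling period $h$,

$$x_{t+1}=(I+hA)x_t+B_tu_t+\sqrt h\,Ew_t,\qquad y_t=\sqrt h\,Cx_t+v_t.$$

The noise terms are $x_0$, $w_t$, and $v_t$. Their balls do not depend on $h$, so each sample keeps the same relative ambiguity.

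**Corollary 1.** Let $(A,E)$ be stabilizable and $(C,A)$ detectable in the continuous-time sense, and let $x_0$ have a Gaussian center. Then $\overline p^\star-p^\star\le o(1)\,\overline p^\star$ as $h\to0$, uniformly in $T,B_t,Q_t,R_t$. For regular balls, the factor $o(1)$ is $O((h\log(1/h))^{1/3})$.

*Proof.* By Theorem 1, it suffices to show that $\max_i\delta_i=O(h)$ uniformly in $T$. Choose $L_c,K_c$ such that $A-L_cC$ and $A+EK_c$ are Hurwitz. For a Hurwitz matrix $H$, a quadratic Lyapunov function gives $\|(I+hH)^t\|=O((1-c'h)^t)$ for some $c'>0$ and all small $h$. In the rest of the proof the input is zero.

For standard Gaussian noise, the observer with gain $\sqrt hL_c$ has error dynamics

$$\tilde x_{t+1}=(I+h(A-L_cC))\tilde x_t+\sqrt h\,(Ew_t-L_cv_t).$$

Its error covariance is bounded uniformly in $t$ and small $h$, and it dominates that of the Kalman filter. Since $v_t=\eta_t-\sqrt hCx_t$, the term $v_t$ has $\delta^{\rm r}=O(h)$.

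Now let $\xi_i=w_t$, and let $w$ be a unit vector. Define a noise sequence $a$ by $w_t=w$, by $w_k=\sqrt hK_cx_k$ and $v_k=-\sqrt hCx_k$ for $k>t$, and by zero elsewhere. All its outputs vanish, so $\Psi a=0$. Its states are $x_k=(I+h(A+EK_c))^{k-t-1}\sqrt hEw$ for $k>t$. Therefore

$$\|\Psi P_i^\top w\|^2\le\|P_i^\top w-a\|^2=O\Big(h\sum_{k>t}\|x_k\|^2\Big)=O(h),$$

and $w_t$ has $\delta^{\rm h}=O(h)$. ∎

### B. Sharpness of the bound

Consider the scalar system with $A_t=D_t=1$, $E_t=0$, and $C_t=T^{-1/2}$. Let $B_{T-1}=1$ and $Q_T=R_t=2$, and let all other $B_t$ and $Q_t$ vanish. The inputs before time $T-1$ are optimally zero. With $\hat x=-2u_{T-1}$, the cost becomes

$$J=(\hat x-x_0)^2+x_0^2.$$

Let $x_0$ have a Gaussian center, and let all $v_t$ share a ball with a non-Gaussian center. Both balls have $\epsilon>0$. Here $\overline p^\star$ does not depend on $T$. Since $v_t=\eta_t-T^{-1/2}x_0$, we have $\max_i\delta_i\le1/T$.

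**Theorem 2.** In this example the following hold.

1. For every $T$, $p^\star<\overline p^\star$.
2. As $T\to\infty$, $p^\star\to\overline p^\star$, whereas $\limsup d^\star<\overline p^\star$.
3. If the center of $v_t$ is compactly supported and has nonzero third moment, there is $c>0$ such that $\overline p^\star-p^\star\ge cT^{-1/3}\ge c\bar\delta^{1/3}$ for all large $T$.

The proof is in the Appendix. The first point shows that exact optimality fails here for every non-Gaussian center. By the second, the game has no pure Nash equilibrium for large $T$, so no single distribution in $\mathcal S$ can replace the mixture $\mathbb M$. The third shows that (16) is sharp up to its logarithm.

## VI. Conclusion

We showed that Gaussian centers are not needed for linear policies to be nearly optimal in Sinkhorn or Wasserstein DR control with independent zero-mean noise. It is enough that each non-Gaussian term has small influence. For regular balls, we also identified the optimal exponent of the loss.

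Our constant is not optimized and can be large when the regularization or the spare radius is small. We do not know whether the logarithm in (16) is necessary. The proof uses nature's freedom to choose a different, possibly asymmetric, law for each term. It does not cover one law shared by all times, or the trajectory-level balls and safety constraints of [9].

## References

[1] E. M. Goggin, "Convergence of filters with applications to the Kalman–Bucy case," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[2] I. Banerjee and I. Gurvich, "Goggin's corrected Kalman filter: Guarantees and filtering regimes," arXiv:2502.14053, 2025.

[3] B. Taşkesen, D. A. Iancu, Ç. Koçyiğit, and D. Kuhn, "Distributionally robust linear quadratic control," *NeurIPS*, 2023.

[4] M. Fochesato, L. Falconi, M. Zorzi, A. Ferrante, and J. Lygeros, "Distributionally robust LQG with Kullback–Leibler ambiguity sets," arXiv:2505.08370, 2025.

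[5] B. Taşkesen, D. A. Iancu, Ç. Koçyiğit, and D. Kuhn, "Optimality of linear policies in distributionally robust linear quadratic control," arXiv:2508.11858, 2025.

[6] R. Cescon, A. Martin, and G. Ferrari-Trecate, "On the global optimality of linear policies for Sinkhorn distributionally robust linear quadratic control," arXiv:2509.00956, 2025.

[7] J. Nylöf, D. Kuhn, J. Lygeros, and G. Ferrari-Trecate, "Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise," arXiv:2609.27653, 2026.

[8] J. Wang, R. Gao, and Y. Xie, "Sinkhorn distributionally robust optimization," *Oper. Res.*, 2025.

[9] R. Cescon, A. Martin, and G. Ferrari-Trecate, "Sinkhorn ambiguity sets for distributionally robust control: Convexity, weak compactness, and tractability," arXiv:2605.03845, 2026.

[10] B. Ya. Levit, "On the efficiency of a class of non-parametric estimates," *Theory Probab. Appl.*, vol. 20, 1975.

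[11] B. E. Hansen, "A modern Gauss–Markov theorem," *Econometrica*, vol. 90, 2022.

[12] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[13] C. Stein, *Approximate Computation of Expectations*. IMS, 1986.

[14] M. J. Hadjiyiannis, P. J. Goulart, and D. Kuhn, "An efficient method to estimate the suboptimality of affine controllers," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[15] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

## Appendix

We first show that, in one dimension, a nearly maximal variance nearly determines the distribution.

**Lemma 3.** Consider a ball on $\mathbb R$ with $\epsilon>0$ and maximal variance $\sigma^2$. This variance is attained by the law $\mathbb Q^\star$ of $M^\star X+G$, for some $M^\star>0$. Every $\mathbb Q$ in the ball satisfies

$$\mathrm{KL}(\mathbb Q\|\mathbb Q^\star)\lesssim\sigma^2-\mathbb E_{\mathbb Q}v^2.\tag{17}$$

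*Proof.* Let $(M^\star,\sigma^2)$ maximize $\Xi$ over $\mathcal F$. Slater's condition holds by Lemma 1. At this point we therefore have $g=\rho$, $\partial_Mg=0$, and $\lambda_0:=\partial_\Xi g>0$. The equation $\partial_Mg=0$ reads $M^\star=2\hat\Sigma^{1/2}S/\epsilon$, so $M^\star>0$.

Let $\gamma^\star=\gamma_{M^\star,\sigma^2}$. Its log-density is quadratic, so there is an affine function $\ell$ such that

$$\mathcal C(\gamma)=\ell(M,\Xi)+\epsilon\,\mathrm{KL}(\gamma\|\gamma^\star)$$

for every coupling $\gamma$ with moments $(M,\Xi)$. Taking $\gamma=\gamma_{M,\Xi}$ shows that $\ell\le g$, with equality at $(M^\star,\sigma^2)$. Thus $\ell$ is the tangent plane $\rho+\lambda_0(\Xi-\sigma^2)$. By data processing,

$$\epsilon\,\mathrm{KL}(\mathbb Q\|\mathbb Q^\star)\le\mathcal C(\gamma)-\rho+\lambda_0(\sigma^2-\Xi).$$

Minimizing over $\gamma$ concludes the proof. ∎

*Proof of Theorem 2.* Let $\sigma_0^2$ and $\sigma^2$ be the maximal variances of $x_0$ and $v_t$. Put $\beta=\sigma_0^2/(\sigma_0^2+\sigma^2)$ and $N=T^{-1/2}\sum_tv_t$. The optimal linear estimate is $\hat x_L=\beta T^{-1/2}\sum_ty_t$. Its error is $e=\beta N-(1-\beta)x_0$, and $\overline p^\star=\sigma_0^2+\beta\sigma^2$.

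For $\mathbb P\in\mathcal S$, with expectation $\mathbb E$, let $\Delta_x=\sigma_0^2-\mathbb Ex_0^2$, $\Delta_t=\sigma^2-\mathbb Ev_t^2$, and $\bar\Delta=T^{-1}\sum_t\Delta_t$. Then

$$\mathbb E[e^2+x_0^2]\le\overline p^\star-\beta^2\bar\Delta-\Delta_x.\tag{18}$$

Let $\mathbb P^\star$ be the product of the laws given by Lemma 3, with expectation $\mathbb E^\star$. Under it, $x_0$ is Gaussian. The law $\mathbb Q^\star$ of $v_t$ is not, since otherwise dividing characteristic functions would make $X$ Gaussian. Its characteristic function $\phi$ therefore violates $\phi'(\vartheta)=-\sigma^2\vartheta\phi(\vartheta)$ at some $\vartheta$. For $f(v)=\sin\vartheta v$ or $f(v)=\cos\vartheta v$, this means that

$$\kappa_f:=\mathbb E^\star[vf(v)-\sigma^2f'(v)]\ne0.$$

*First point.* Fix $T$ and put $F=ef(y_0)$. Integration by parts in $x_0$ and the identity $(1-\beta)\sigma_0^2=\beta\sigma^2$ give

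$$\mathbb E^\star F=\beta T^{-1/2}\exp\big(-\vartheta^2\sigma_0^2/(2T)\big)\,\kappa_f\ne0.$$

The squared Hellinger distance is at most the KL divergence. By Cauchy–Schwarz and (17),

$$(\mathbb EF-\mathbb E^\star F)^2\le2(\mathbb EF^2+\mathbb E^\star F^2)\,\mathrm{KL}(\mathbb P\|\mathbb P^\star)\lesssim\Delta_x+T\bar\Delta.$$

By (18) and Young's inequality, the estimate $\hat x_L-bf(y_0)$ has worst-case cost at most $\overline p^\star-2b\,\mathbb E^\star F+c_Tb^2$, with $c_T$ independent of $b$. This is below $\overline p^\star$ for a small $b$ of the right sign.

*Second point.* The convergence of $p^\star$ follows from Theorem 1. Suppose that, along a subsequence of horizons, there are $\mathbb P\in\mathcal S$ with $\inf_\pi\mathbb E_{\mathbb P}J\to\overline p^\star$. By (18), $\Delta_x\to0$ and $\bar\Delta\to0$. By (17) and Pinsker's inequality, the law of $x_0$ and the average law of the $v_t$ converge in total variation to their counterparts under $\mathbb P^\star$. Their second moments converge as well, so their squares are uniformly integrable.

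Knowing $\mathbb P$, the controller can compute $Z=T^{-1/2}\sum_t(f(y_t)-\mathbb Ef(v_t))$. Taylor's formula gives

$$Z=\frac1{\sqrt T}\sum_t\big(f(v_t)-\mathbb Ef(v_t)\big)+\frac{x_0}T\sum_tf'(v_t)+r,$$

where $|r|\lesssim\min\{|x_0|,x_0^2/\sqrt T\}$. Thus $\mathbb Er^2\to0$ and $\mathbb EZ^2\lesssim1$. Moreover,

$$\mathbb E[eZ]=\frac\beta T\sum_t\mathbb E[v_tf(v_t)]-\frac{(1-\beta)\mathbb Ex_0^2}T\sum_t\mathbb Ef'(v_t)+o(1)\longrightarrow\beta\kappa_f.$$

For a small fixed $b$ with the sign of $\kappa_f$, the cost of $\hat x_L-bZ$ then stays below $\overline p^\star$ by a constant. This is a contradiction.

*Third point.* Now $\mathbb Q^\star$ is sub-Gaussian, and $\kappa:=\mathbb E^\star v^3=(M^\star)^3\mathbb EX^3\ne0$. Put $\lambda=T^{-1/6}$, $\tau=\lambda^4$, and $Y=v^2-\sigma^2$. Let $\mathrm i$ be the imaginary unit. All constants below depend only on the two balls. The functions

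$$F_1=\frac{\exp(\mathrm i\tau Y)-1}\tau-\mathrm iY,\qquad F_2=\frac{v\,(\exp(\mathrm i\tau Y)-1)}{\sqrt\tau}$$

satisfy $|F_j|\lesssim\min\{1+v^2,\sqrt\tau(1+v^4)\}$. Also, $\mathbb E^\star F_1=O(\tau)$ and $\mathbb E^\star F_2=\mathrm i\sqrt\tau\kappa+O(\tau)$.

Let $F$ be plus or minus the real or imaginary part of $F_j$, and let $b>0$ be a small constant. We use the variational inequality

$$b\,\mathbb E_{\mathbb Q}F\le\mathrm{KL}(\mathbb Q\|\mathbb Q^\star)+\log\mathbb E^\star\exp(bF).$$

Together with (17) and $\exp(x)\le1+x+x^2\exp|x|$, it gives

$$\mathbb EF(v_t)-\mathbb E^\star F\lesssim\Delta_t+\mathbb E^\star[F^2\exp(b|F|)]\lesssim\Delta_t+\tau.$$

Writing $Y_t=v_t^2-\sigma^2$, we deduce that

$$\mathbb E\exp(\mathrm i\tau Y_t)=1+O\big(\tau(\Delta_t+\tau)\big),\qquad\mathbb E[v_t\exp(\mathrm i\tau Y_t)]=\mathrm i\tau\kappa+O\big(\sqrt\tau(\Delta_t+\tau)\big).$$

Any product of factors $\mathbb E\exp(\mathrm i\tau Y_l)$ over distinct $l$ has modulus at most one and equals $1+O(\bar\Delta/\lambda^2+\lambda^2)$. Let $U_0=\tau\sum_tY_t$. By independence,

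$$\mathbb E[N\exp(\mathrm iU_0)]=\frac1{\sqrt T}\sum_t\mathbb E[v_t\exp(\mathrm i\tau Y_t)]\prod_{l\ne t}\mathbb E\exp(\mathrm i\tau Y_l)=\mathrm i\lambda\kappa+O(\bar\Delta/\lambda+\lambda^3).$$

Let $\bar y$ be the average output. The controller can compute

$$U=\tau\sum_t\big((y_t-\bar y)^2-\sigma^2\big)=U_0-\tau N^2.$$

Since $|\sin U-\sin U_0|\le\sqrt{2\tau}\,|N|$, we obtain $\mathbb E[N\sin U]=\lambda\kappa+O(\bar\Delta/\lambda+\lambda^2)$. Moreover, $U$ is independent of $x_0$. By (18), for $c'>0$ the estimate $\hat x_L-c'\kappa\lambda\sin U$ costs at most

$$\overline p^\star-\beta^2\bar\Delta-2\beta c'\kappa^2\lambda^2+(c'\kappa\lambda)^2+c'\,O(\bar\Delta+\lambda^3).$$

Choose $c'\le\beta/2$ so small that the terms in $\bar\Delta$ have a nonpositive sum. For large $T$, the cost is then at most $\overline p^\star-\beta c'\kappa^2T^{-1/3}$, uniformly over $\mathbb P\in\mathcal S$. ∎
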